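# Spanning theorems for passive bond portfolios with application to mean variance optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when buy-and-hold portfolios of zero coupon bonds can replace dynamic trading. Short sales are allowed, and the maturities lie in an arbitrarily short interval beyond the horizon. In the Gaussian Heath–Jarrow–Morton model with a Baire generic volatility function, such portfolios approximate the wealth process of every relaxed control adapted to the market filtration. Among finite dimensional Gaussian models whose volatility does not grow exponentially, we characterize those in which they span all claims on the terminal yield curve. The criterion is arithmetic. Spanning also holds in nondegenerate affine models with rationally independent rates and, for a generic short rate, for every elliptic diffusion on a closed connected manifold. In the $n$-factor Hull–White model with almost any mean reversion rates, the gross position needed to hedge the Sobolev unit ball of claims within $\varepsilon$ is $\exp(\varepsilon^{-(4n-2)+o(1)})$.

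**Keywords.** Bond portfolio, relaxed control, static hedging, approximate completeness, Diophantine approximation.

**AMS subject classification.** 91G30, 91G10, 93E20, 41A30.

## 1 Introduction

Our aim is to find out how much dynamic trading a continuum of bond maturities can replace, and at what cost. The starting point is the portfolio problem of Andersson and Djehiche [2]. An investor distributes wealth over the times to maturity in a set $U$ according to an adapted probability measure $\mu_t$, called a relaxed control. The wealth satisfies

$$dx_t=x_t\int_U\big(r^0_t-v(u)\cdot\Theta_t\big)\mu_t(du)\,dt+x_t\int_Uv(u)\mu_t(du)\cdot dB_t,\tag{1.1}$$

where $r^0$ is the short rate, $v$ the bond volatility and $\Theta$ the market price of risk.

Such a control may trade infinitely many bonds at every instant, so one wants to approximate it by something simpler. The Chattering Lemma of [2] proposes holding one bond at a time and switching rapidly. This fails in general, because switching does not average a diffusion coefficient; see Bahlali et al. [6] and Example 2.1. We study the opposite simplification, suggested by the passive investor of [2, Example 5.1]: hold many bonds, long and short, and never trade.

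Approximate completeness of bond markets under continuous trading was established by Björk et al. [8, 10], and Barski and Zabczyk [7] study it in discrete time. Spanning by a static portfolio of options goes back to Ross [22]. For economies with finitely many states, Angeletos [3] and Buera and Nicolini [11] showed that sufficiently many bond maturities generically replace state-contingent securities. The latter authors found numerically that the positions can be huge. With a continuous one dimensional Gaussian state, spanning is just uniqueness of the Laplace transform, and we claim no novelty there. The difficulty in higher dimension is that a one-parameter family of bonds must span functions of several, or infinitely many, variables.

There are two main results. The first is that it very often does.

- For a generic deterministic volatility, passive portfolios span all path dependent claims. Under (A.1)–(A.3) below, they therefore approximate every solution of (1.1) uniformly in time (Theorem 3.1).
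- For finite dimensional Gaussian models without exponential growth, Theorem 3.2 decides exactly when they span the claims on the terminal yield curve. In the two-factor Hull–White model they do so if and only if the ratio of the two distinct mean reversion rates is irrational. If it is rational, no fixed finite set of trading dates suffices.
- Theorems 3.3 and 3.4 treat affine models, under a non-resonance and a nondegeneracy condition, and generic diffusion models on closed manifolds. They are continuous-state counterparts of the spanning results of [3, 11].

The second main result, Theorem 4.1, gives the sharp trade-off between hedging error and gross position in the $n$-factor Hull–White model with Diophantine rates. It shows that huge positions are unavoidable, and how they grow with $n$. All our approximations are in $L^q$ norms. They use short sales and need not keep wealth positive.

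Several ideas are borrowed. Rational independence was used by Girsanov [16] to construct Gaussian systems with simple spectrum. Theorem 3.4 combines the spectral controllability test of Fattorini [15] with a genericity argument in the manner of Albert [1]. The estimates closest to Theorem 4.1 are those of Coman and Poletsky [13] and Kadyrov and Lawrence [19] for polynomials on exponential curves in $\mathbb C^n$, where the critical exponent is $n$. We need entire functions instead of polynomials, and the exponent becomes $2n-1$.

Section 2 sets up the model. Section 3 states the spanning theorems, and Section 4 treats the size of the positions. Section 5 solves the mean variance problem of a passive investor. The longer proofs are in Section 6.

## 2 Formulation of the problem

Let $U=[0,T^*]$. Fix a horizon $T\in(0,T^*)$ and a compact interval $I\subset[0,T^*-T]$ with nonempty interior. Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathcal F_t,\mathbb P)$. We write $p_t(u)$ for the price at time $t$ of the bond with time to maturity $u$. Its return over $dt$ is $(r^0_t-v(u)\cdot\Theta_t)dt+v(u)\cdot dB_t$, where $v(u)=-\int_0^u\sigma(y)dy$. Put

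$$\theta_t=\Theta_t+v(T-t),\qquad W_t=B_t-\int_0^t\theta_s\,ds .$$

Except in Section 3.3, we assume the following.

- **(A.1)** The volatility $\sigma:U\to\mathbb R^d$ and the initial curve $p_0>0$ are deterministic and continuous.
- **(A.2)** The density $\exp(\int_0^T\theta\cdot dB-\frac12\int_0^T|\theta|^2dt)$ defines a probability measure $\mathbb Q$, and $d\mathbb P/d\mathbb Q\in L^{q}(\mathbb Q)$ for some $q>1$.
- **(A.3)** $\mathcal F_t$ is the augmented filtration of the $\mathbb Q$-Brownian motion $W$.

Thus $\Theta$ may be random and unbounded. The measure $\mathbb Q$ is the $T$-forward measure. Expectations and $L^q$ spaces refer to it unless marked otherwise, and $\|\cdot\|$ is the $L^2$ norm.

For $h\in L^2([0,T];\mathbb R^d)$ with norm $|h|$, let

$$W(h)=\int_0^Th\cdot dW,\qquad \mathcal E(h)=e^{W(h)-|h|^2/2}.$$

By Itô's formula,

$$p_T(u)=\frac{p_0(T+u)}{p_0(T)}\,\mathcal E(k_u),\qquad k_u(s)=v(T+u-s)-v(T-s).\tag{2.1}$$

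Likewise, the forward value $y_t=x_t/p_t(T-t)$ of a solution of (1.1) satisfies

$$dy_t=y_t\big(v(\mu_t)-v(T-t)\big)\cdot dW_t,\qquad v(\mu_t)=\int_Uv\,d\mu_t.\tag{2.2}$$

Since $v$ is bounded, $y$ is a martingale, and each of its moments is bounded uniformly in $\mu$.

**Definition 2.1.** A *passive portfolio* is a finite signed measure $\nu$ on $I$. It invests $p_0(T)\nu(du)$ at time $0$ in the bond maturing at $T+u$, and holds it until $T$. Its *payoff* is

$$X(\nu)=\int_I\mathcal E(k_u)\,\nu(du),$$

and its *gross position* is the total variation $\|\nu\|$.

The value of this portfolio at time $t$ is $p_t(T-t)\mathbb E[X(\nu)|\mathcal F_t]$. The map $u\mapsto\mathcal E(k_u)$ is continuous into each $L^q$, $q<\infty$, so finitely supported measures give the same closure of payoffs.

Let $\mathcal K$ be the closed span of $\{k_u:u\in I\}$, and let $\mathcal G$ be generated by $W(h)$, $h\in\mathcal K$. Equivalently, $\mathcal G$ is generated by the prices $p_T(u)$, $u\in I$. Every payoff is $\mathcal G$-measurable. We call numbers *rationally independent* if they are linearly independent over the rationals.

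**Example 2.1.** Let $\sigma(u)=(e^{-c_1u},e^{-c_2u})$ with $0<c_1<c_2$, and let $\mu=\frac12(\delta_0+\delta_{T^*})$. The set $v(U)$ is a strictly convex arc, so $v(\mu)\notin v(U)$. Suppose that the terminal wealths of single-bond controls $u^{(k)}$ converge in probability to that of $\mu$. By the moment bounds they converge in $L^2$. The Itô isometry and (2.2) then give $v(u^{(k)}_t)\to v(\mu)$ in measure, which is impossible. So [2, Lemma 4.1] does not hold here. No theorem of [2] is used below.

## 3 Spanning by passive portfolios

### 3.1 A chattering lemma without trading

Let $\Sigma$ be the set of $\sigma\in C(U;\mathbb R^d)$ for which the passive payoffs are dense in $L^q(\mathcal F_T)$ for every $q\in[1,\infty)$.

**Theorem 3.1.**

(i) *$\Sigma$ is a dense $G_\delta$ subset of $C(U;\mathbb R^d)$.*

(ii) *$\Sigma$ contains every $\sigma(u)=\sum_{j\ge1}\sigma_je^{-c_ju}$ with $\sum|\sigma_j|<\infty$ that has the following two properties. The $c_j$ are rationally independent and lie in a compact subset of $(0,\infty)$. For each coordinate vector of $\mathbb R^d$, infinitely many $\sigma_j$ are nonzero multiples of it.*

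(iii) *Let $\sigma\in\Sigma$, and let $x$ solve (1.1) for any relaxed control. There are passive portfolios of finitely many bonds, with initial capital $x_0$, whose values $x^{(k)}$ satisfy*

$$\mathbb E^{\mathbb P}\sup_{t\le T}|x^{(k)}_t-x_t|^q\to0\qquad\text{for every }q\in[1,\infty) .$$

Consequently, for $\sigma\in\Sigma$, no relaxed control has a lower cost $\mathbb E^{\mathbb P}[\int_0^Th(t,x_t)dt+g(x_T)]$ than the infimum over passive portfolios, provided $g$ and $h$ are continuous with polynomial growth.

### 3.2 Finite dimensional Gaussian models

The Gaussian models with a finite dimensional linear realization are those with

$$\sigma(u)=\sum_{j=1}^{\ell}\sigma_j(u)e^{-c_ju},\tag{3.1}$$

see Björk and Gombani [9]. Here $\sigma$ is real, the $c_j\in\mathbb C$ are distinct, and $\sigma_j$ is a nonzero $\mathbb C^d$-valued polynomial of degree $n_j-1$. Put $n=\sum n_j$.

Let $w(u)\in\mathbb C^n$ list the functions $u^le^{-c_ju}$, $0\le l<n_j$, with $u^{l+1}$ in place of $u^l$ when $c_j=0$. Taylor's formula gives

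$$\sigma(x+y)=\sum_j\sum_{l<n_j}\frac{y^le^{-c_jy}}{l!}\,\sigma_j^{(l)}(x)e^{-c_jx}.$$

The $n$ functions of $x$ on the right are linearly independent on every interval, and so are the $n$ functions of $y$. Integrating in $y$ shows that $\dim\mathcal K=n$. We identify $\mathcal K$ isometrically with $\mathbb R^n$. Then

$$k_u=M\big(w(u)-w(0)\big),\qquad \mathcal E(z)=e^{z\cdot Y-z\cdot z/2},\tag{3.2}$$

where $M$ is an invertible matrix and $Y$ is a standard Gaussian vector generating $\mathcal G$. So $\mathcal G$ is smaller than $\mathcal F_T$, and is generated by the whole yield curve at time $T$.

**Theorem 3.2.** *Assume (3.1) with $\operatorname{Re}c_j\ge0$ for all $j$. The following are equivalent.*

(i) *The passive payoffs are dense in $L^q(\mathcal G)$ for every $q\in[1,\infty)$.*

(ii) *For some $t<T$, every claim in $L^2(\mathcal G)$ is an $L^2$ limit of finite sums $\sum\zeta_ip_T(u_i)$, with $u_i\in I$ and bounded $\mathcal F_t$-measurable $\zeta_i$.*

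(iii) *Either $\sigma$ is constant, or $c_1,\dots,c_\ell$ are rationally independent and $n\le\ell+1$.*

Thus either no rebalancing is needed, or some claims require rebalancing arbitrarily close to $T$.

### 3.3 Non-Gaussian models

We now drop (A.1)–(A.3), and let $\mathbb Q$ be the $T$-forward measure of the model at hand. In an affine model, with or without jumps,

$$p_T(u)=e^{a(u)+b(u)\cdot Y},\qquad \dot b=\mathcal R(b),$$

for a random vector $Y\in\mathbb R^n$. Assume the following.

- **(B.1)** The limit $b_\infty=\lim_{u\to\infty}b(u)$ exists. The field $\mathcal R$ is real analytic on an open set $O$ containing $b_\infty$ and all $b(u)$, $u>0$. For $z\in O$ we have $\mathbb Ee^{2z\cdot Y}<\infty$.
- **(B.2)** The $n$ eigenvalues $c_j$ of $-D\mathcal R(b_\infty)$ have positive real parts and are rationally independent.

By Poincaré's linearization theorem [4], there are then holomorphic coordinates centered at $b_\infty$ in which the equation reads $\dot w_j=-c_jw_j$. We ask that every mode be present:

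- **(B.3)** None of these coordinates vanishes identically along $b$.

**Theorem 3.3.** *Under (B.1)–(B.3), the prices $p_T(u)$, $u\in I$, span a dense subspace of $L^2(\sigma(Y))$.*

*Suppose instead that the short rate is a sum of independent Cox–Ingersoll–Ross processes, with risk neutral dynamics $dY^j=\alpha_j(\bar y_j-Y^j)dt+s_j\sqrt{Y^j}dB^j$ and positive parameters. Then this spanning property holds for $Y=Y_T$ if and only if the numbers $(\alpha_j^2+2s_j^2)^{1/2}$ are rationally independent.*

Affine structure is not essential. Let $E$ be a compact connected Riemannian manifold without boundary, of any dimension. Let $Y_t$ be a diffusion on $E$ whose risk neutral generator $\mathcal L$ is $\frac12\Delta$ plus a smooth vector field. With short rate $r(Y_t)$, the bond prices are $p_T(u)=(e^{u(\mathcal L-r)}1)(Y_T)$.

**Theorem 3.4.** *For every $r$ in a dense $G_\delta$ subset of $C^\infty(E;\mathbb R)$, and for all $T$ and $I$, the prices $p_T(u)$, $u\in I$, span a dense subspace of $L^2(\sigma(Y_T))$.*

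## 4 The size of the positions

In this section we consider the $n$-factor Hull–White model

$$\sigma(u)=\sum_{j=1}^n\sigma_je^{-c_ju},\qquad \sigma_j\in\mathbb R^d\setminus\{0\},\quad c_j>0 .$$

Here $w(u)=(e^{-c_ju})_j$, and the matrix $M$ in (3.2) is real. We assume:

- **(D)** For every $\varepsilon>0$ there is $K_\varepsilon$ such that $|m\cdot c|\ge K_\varepsilon^{-1}|m|^{1-n-\varepsilon}$ for all $m\in\mathbb Z^n\setminus\{0\}$.

By the Borel–Cantelli lemma, (D) holds for Lebesgue almost every $c$. Put $\gamma=1/(2n-1)$. For $\xi\in L^2(\mathcal G)$ define

$$\operatorname{err}(\xi,L)=\inf\{\|\xi-X(\nu)\|:\ \|\nu\|\le L\}.$$

### 4.1 The dual problem

Expand $\eta\in L^2(\mathcal G)$ in Hermite polynomials as $\eta=\sum_\beta f_\beta\mathrm{He}_\beta(Y)$. Let $P_m$ be the projection onto total degrees $|\beta|\le m$. Then (see [18]), for $z\in\mathbb C^n$,

$$F_\eta(z):=\mathbb E[\eta\,\mathcal E(z)]=\sum f_\beta z^\beta,\qquad\|\eta\|^2=\sum\beta!f_\beta^2,\qquad|F_\eta(z)|\le\|\eta\|e^{|z|^2/2}.\tag{4.1}$$

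Conversely, let $F$ be entire with real coefficients and $|F(z)|\le Ke^{K|z|}$. Cauchy's estimate gives $|f_\beta|\le K_1^{1+|\beta|}|\beta|^{-|\beta|}$. Hence $F=F_\eta$ for some $\eta$ with

$$\|\eta\|\le K_2,\qquad\|\eta-P_m\eta\|\le e^{-m}\quad\text{for }m\ge K_2,\tag{4.2}$$

where $K_1,K_2$ depend only on $K$ and $n$.

The Hahn–Banach formula for the distance to a convex set gives

$$\operatorname{err}(\xi,L)=\sup_{\|\eta\|\le1}\Big(\mathbb E[\xi\eta]-L\sup_{u\in I}|F_\eta(k_u)|\Big).\tag{4.3}$$

### 4.2 Propagation of smallness

By (4.3), we need to know how small an entire function must be when it is small on the arc $\{k_u:u\in I\}$. The next two propositions give matching answers.

**Proposition 4.1.** *Let $\varepsilon>0$ and let $C\subset\mathbb C^n$ be compact. For all large $A$ the following holds with $N=\lfloor A^{1/(2n-1+3\varepsilon)}\rfloor$. If $\|\eta\|\le1$ and $\sup_I|F_\eta(k_u)|\le e^{-A}$, then $\sup_C|F_\eta|\le N^{-N/4}$.*

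**Proposition 4.2.** *Let $R>0$ and $0<\varepsilon<1/4$. There is $K$ such that, for all large $A$, some entire $F$ with real coefficients and some $z_*\in\mathbb R^n$ with $|z_*|\le R$ satisfy*

$$|F(z)|\le Ke^{K|z|},\qquad|F(z_*)|\ge e^{-A^{\gamma+2\varepsilon}},\qquad\sup_I|F(k_u)|\le e^{-A}|F(z_*)| .$$

### 4.3 The sharp rate

Let $\mathcal B$ be the set of claims $f(Y)$ with $\mathbb E[f(Y)^2+|\nabla f(Y)|^2]\le1$. In terms of Hermite coefficients this means $\sum(1+|\beta|)\beta!f_\beta^2\le1$. Up to scaling, $\mathcal B$ contains the bond options and swaptions expiring at $T$.

**Theorem 4.1.** *Assume (D) and fix $R>0$. As $L\to\infty$,*

$$\sup_{\xi\in\mathcal B}\operatorname{err}(\xi,L)=(\log L)^{-\frac1{4n-2}+o(1)},\tag{4.4}$$

$$\sup_{z\in\mathbb R^n,\,|z|\le R}\operatorname{err}(\mathcal E(z),L)=\exp\Big(-(\log L)^{\frac1{2n-1}+o(1)}\Big).\tag{4.5}$$

**Proof.** *Upper bounds.* Both families of claims are bounded in $L^2$. For large $L$, the expression in (4.3) is therefore negative unless $\sup_I|F_\eta(k_u)|\le e^{-A}$, where $A=\frac12\log L$. For such $\eta$, Proposition 4.1 gives $|F_\eta|\le N^{-N/4}$ on the ball of radius $R$ and on the unit polydisc. This gives the upper bound in (4.5).

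It also gives $|f_\beta|\le N^{-N/4}$. With $m=\lfloor N/4\rfloor$ we obtain

$$\|P_m\eta\|^2\le(m+1)^n\,m!\,N^{-N/2}\le 1/N .$$

For $\xi\in\mathcal B$ it follows that

$$\mathbb E[\xi\eta]\le\|P_m\eta\|+\|\xi-P_m\xi\|\le3N^{-1/2}.$$

Since $\varepsilon$ is arbitrary, this is the upper bound in (4.4).

*Lower bounds.* Apply Proposition 4.2 with $A=2\log L$. Write $F=F_\eta$ and $\delta=|F(z_*)|$. If $\|\nu\|\le L$, then $|\mathbb E[\eta X(\nu)]|\le\delta/L$. By (4.2),

$$K_2\|\mathcal E(z_*)-X(\nu)\|\ge\delta-\delta/L .$$

This gives the lower bound in (4.5).

Next let $m=\lceil A^{\gamma+3\varepsilon}\rceil$. By (4.1) we have $\|\eta\|\ge\delta e^{-R^2/2}$, so (4.2) gives $\|P_m\eta\|\ge\|\eta\|/2$ for large $L$. The claim $\xi=P_m\eta/(\sqrt{m+1}\,\|P_m\eta\|)$ lies in $\mathcal B$, and

$$\|\xi-X(\nu)\|\ge\frac{\mathbb E[\eta(\xi-X(\nu))]}{\|\eta\|}\ge\frac1{2\sqrt{m+1}}-\frac{e^{R^2/2}}{L}.$$

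Since $\varepsilon$ is arbitrary, (4.4) follows. ∎

## 5 An optimal bond portfolio problem

### 5.1 Mean variance portfolio selection

As in [2], consider the cost $J=\frac12\mathbb E^{\mathbb P}(x_T-\kappa)^2$. Let $\Theta$ be deterministic and square integrable. Put $y_0=x_0/p_0(T)$, and let $\bar\theta$ be the orthogonal projection of $\theta$ onto $\mathcal K$.

**Proposition 5.1.** *Suppose that $\sigma\in\Sigma$, or that the equivalent conditions of Theorem 3.2 hold. Over passive portfolios with initial capital $x_0$,*

$$\inf J=\tfrac12(\kappa-y_0)^2e^{-|\bar\theta|^2}.$$

*Every dynamic strategy with initial capital $x_0$ whose forward value is a $\mathbb Q$-martingale has $J\ge\frac12(\kappa-y_0)^2e^{-|\theta|^2}$. For $\sigma\in\Sigma$ the two numbers coincide.*

**Proof.** We have $d\mathbb P/d\mathbb Q=\mathcal E(-\theta)$, and its conditional expectation given $\mathcal G$ is $\mathcal E(-\bar\theta)$. If $x_T$ is $\mathcal G$-measurable and $\mathbb Ex_T=y_0$, the Cauchy–Schwarz inequality gives

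$$(\kappa-y_0)^2\le\mathbb E\big[(\kappa-x_T)^2\mathcal E(-\bar\theta)\big]\,\mathbb E\big[1/\mathcal E(-\bar\theta)\big]=2Je^{|\bar\theta|^2}.$$

Equality holds for

$$x_T=\kappa-(\kappa-y_0)\mathcal E(\bar\theta).\tag{5.1}$$

This claim is a limit of passive payoffs in $L^4(\mathbb Q)$, hence in $L^2(\mathbb P)$. Adding a vanishing position in one bond makes the initial capital exactly $x_0$.

The same inequality with $\mathcal F_T$ in place of $\mathcal G$ gives the dynamic bound. If $\sigma\in\Sigma$, then $\mathcal G=\mathcal F_T$ up to null sets, so $\bar\theta=\theta$. ∎

In the one-factor examples below, $d=1$, $\sigma>0$ and $\Theta$ is constant. There the dynamic bound is attained, with short sales, by martingale representation.

#### 5.1.1 Ho–Lee

For constant $\sigma$, the space $\mathcal K$ consists of the constants, and $\bar\theta=\Theta-\sigma T/2$. The passive infimum is the dynamic minimum multiplied by $e^{\sigma^2T^3/12}$. For $\sigma=0.01$ and $T=10$ the increase is below one percent. If $I$ contains both $0$ and $T/2-\Theta/\sigma$, then two bonds reproduce (5.1) exactly.

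#### 5.1.2 Hull–White

For $\sigma(u)=\sigma e^{-cu}$ with $c>0$, the space $\mathcal K$ is spanned by $e^{-c(T-s)}$. The multiplier is now

$$\exp\Big(\big(\Theta-\tfrac\sigma c\big)^2\big(T-\tfrac2c\tanh\tfrac{cT}2\big)\Big).$$

In the $n$-factor model under (D), estimate (4.5) shows that the optimal claim (5.1) can be approached within $\varepsilon$ in $L^2$ with gross position at most $\exp((\log\frac1\varepsilon)^{2n-1+o(1)})$.

## 6 Proofs and technical results

The letter $K$ denotes positive constants, which may change between occurrences and never depend on $A$ or $N$. When the rates are real, we write $\lambda_\beta=\beta\cdot c$ for a multi-index $\beta$.

**Proof of Theorem 3.1.** We begin with (ii). Let

$$g_j(s)=c_j^{-1}\sigma_je^{-c_j(T-s)},\qquad Y_j=W(g_j).$$

Then $k_u=\sum_j(e^{-c_ju}-1)g_j$. Since $\sum|g_j|<\infty$, the variable $\sum|Y_j|$ has all exponential moments.

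The $g_j$ span a dense subspace of $L^2([0,T];\mathbb R^d)$. Indeed, suppose $h$ is orthogonal to all of them. For each coordinate $i$, the entire function $c\mapsto\int_0^Th_i(s)e^{-c(T-s)}ds$ has infinitely many zeros in a compact set. Hence $h_i=0$.

Let $\eta\in L^{q'}(\mathcal F_T)$, $q'>1$, annihilate all payoffs, and put $\tilde\eta=\eta e^{-\sum Y_j}$. Then $\tilde\eta\in L^{q''}$ for some $q''>1$. For $\operatorname{Re}\zeta\ge0$ define

$$\Phi(\zeta)=\mathbb E\Big[\tilde\eta\exp\sum_je^{-c_j\zeta}Y_j\Big]=\sum_\beta\frac{\mathbb E[\tilde\eta Y^\beta]}{\beta!}e^{-\lambda_\beta\zeta},$$

where $\beta$ runs over finitely supported multi-indices. The absolute values of the coefficients sum to at most $\mathbb E[|\tilde\eta|e^{\sum|Y_j|}]<\infty$. So $\Phi$ is continuous, and holomorphic in the open half-plane. It vanishes on $I$, hence everywhere.

On the imaginary axis, $\Phi$ is the Fourier transform of a finite measure with atoms at the $\lambda_\beta$. These points are distinct by rational independence. Therefore $\mathbb E[\tilde\eta Y^\beta]=0$ for all $\beta$.

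Summing the exponential series gives $\mathbb E[\tilde\eta e^{W(h)}]=0$ for $h$ in the span of the $g_j$, and by continuity for all $h$. These exponentials span a dense subspace of every $L^q(\mathcal F_T)$, $q<\infty$ [18]. Hence $\eta=0$, and (ii) follows from the Hahn–Banach theorem.

For (i), fix a countable family of bounded functionals of $W$ that is dense in each $L^q$. Let $\xi$ be one of them, and let $q,m$ be positive integers. The set of $\sigma$ for which some finite portfolio is at $L^q$ distance less than $1/m$ from $\xi$ is open. The intersection of these countably many sets is $\Sigma$.

To prove density, fix a rationally independent sequence $c_j\in[1,2]$. The functions $e^{-c_ju}$ span a dense subspace of $C(U)$, since the Laplace transform of an annihilating measure would have infinitely many zeros in $[1,2]$. So any $\sigma$ is close to a finite sum $\sum\sigma_je^{-c_ju}$. Adding a small tail produces a function as in (ii).

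For (iii), recall that $x_T=y_T$ lies in every $L^q$. Choose finite portfolios with $X(\nu_k)\to x_T$ in every $L^q$. Their initial values tend to $x_0$, and a vanishing position in one bond makes them equal to $x_0$. Now

$$x^{(k)}_t-x_t=p_t(T-t)\,\mathbb E[X(\nu_k)-x_T\mid\mathcal F_t].$$

The process $\log p_t(T-t)$ is continuous and Gaussian under $\mathbb Q$, so $\sup_tp_t(T-t)$ has all moments. The inequalities of Doob and Hölder give the convergence under $\mathbb Q$. Hölder's inequality and (A.2) transfer it to $\mathbb P$. ∎

Theorems 3.2 and 3.3 rest on the following lemma.

**Lemma 6.1.** *Let $c_1,\dots,c_\ell$ be rationally independent with positive real parts. Let $w(u)\in\mathbb C^n$ be the list of the $e^{-c_ju}$, possibly followed by $ue^{-c_1u}$. Let $q\in[1,\infty)$, let $Y$ be a random vector in $\mathbb R^n$, and suppose that $\mathbb Ee^{qz\cdot Y}<\infty$ on an open set $O\subset\mathbb R^n$.*

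*Let $b:(0,\infty)\to O$ be real analytic, with $b(u)=\Psi(w(u))$ for large $u$, where $\Psi$ is biholomorphic near $0$ and $\Psi(0)\in O$. Then the variables $e^{b(u)\cdot Y}$, $u\in I\setminus\{0\}$, span a dense subspace of $L^q(\sigma(Y))$.*

**Proof.** Let $\eta$ in the dual space annihilate these variables. The function $F(z)=\mathbb E[\eta e^{z\cdot Y}]$ is holomorphic on $O+i\mathbb R^n$. By analyticity, $F(b(u))=0$ for all $u>0$. So $G=F\circ\Psi=\sum a_\beta w^\beta$ satisfies $G(w(u))=0$ for large $u$.

Each monomial $w(u)^\beta$ has the form $u^le^{-\lambda u}$, and the pair $(l,\lambda)$ determines $\beta$. Suppose that $G\neq0$. Let $\varrho$ be the least value of $\operatorname{Re}\lambda$ among the monomials occurring in $G$. It exists because only finitely many $\beta$ have $\operatorname{Re}\lambda$ below a given bound.

Since $w(u)$ decays exponentially, a Taylor remainder of high enough order is $o(e^{-\varrho u})$. Hence

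$$0=e^{\varrho u}G(w(u))=\sum_{\operatorname{Re}\lambda=\varrho}a_\beta u^le^{-iu\operatorname{Im}\lambda}+o(1).$$

Divide by the highest power of $u$ present. Then a nonzero trigonometric polynomial tends to zero, although its mean square is positive. This contradiction shows that $G=0$.

Thus $F$ vanishes near $\Psi(0)$, and therefore on $\Psi(0)+i\mathbb R^n$. Uniqueness of the Fourier transform gives $\eta=0$. ∎

**Proof of Theorem 3.2.** Assume (iii). If $\sigma$ is constant, then $n=1$ and the $k_u$ fill an interval, so (i) follows from uniqueness of the Laplace transform. Otherwise no $c_j$ is zero. None is purely imaginary either, because nonreal rates occur in conjugate pairs. Lemma 6.1 with $b(u)=k_u$ and (3.2) gives (i). Clearly (i) implies (ii).

Now suppose that (iii) fails. In each possible case, a nonzero entire function of exponential type vanishes on $w(\mathbb R)$:

- Some $c_j=0$ and $n\ge2$. Then one coordinate is $w_1=u$, and another is $w_2=u^2$ or $w_2=e^{-c_iu}$. Take $w_2-w_1^2$ or $w_2-e^{-c_iw_1}$.
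- No $c_j$ is zero, and $\sum m_jc_j=0$ for a nonzero integer vector $m$. With $w_j=e^{-c_ju}$, take $\prod w_j^{m_j^+}-\prod w_j^{m_j^-}$.
- No $c_j$ is zero, and $n\ge\ell+2$. Then some $n_j\ge3$, or $n_i,n_j\ge2$ for some $i\ne j$. Use the quadratic relation $(ue^{-c_ju})^2=e^{-c_ju}\cdot u^2e^{-c_ju}$ or $ue^{-c_iu}\cdot e^{-c_ju}=e^{-c_iu}\cdot ue^{-c_ju}$.

By (3.2) we obtain $F\ne0$ of exponential type with $F(k_u)=0$ for all real $u$. Since $k_u$ is real, we may pass to real or imaginary parts and assume that $F$ has real coefficients.

Fix $t<T$. The elements of $\mathcal K$ are analytic functions of $s$, so restriction to $(t,T]$ is injective on $\mathcal K$. We may thus regard $F$ as a function on the restricted space. By (4.2), there is a square integrable functional $\eta$ of the increments of $W$ after $t$ such that $\mathbb E[\eta\,\mathcal E(z1_{(t,T]})]=F(z)$ for $z\in\mathcal K$. Then

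$$\mathbb E[\eta\,\mathcal E(z)\mid\mathcal F_t]=F(z)\,\mathcal E(z1_{[0,t]}).$$

So $\eta$ is orthogonal to all the sums in (ii), but not to $\mathcal E(z)$ when $F(z)\neq0$. Hence (ii) fails. ∎

**Proof of Theorem 3.3.** By (B.3), we can rescale the linearizing coordinates so that they equal $e^{-c_ju}$ along $b$. Lemma 6.1 then gives the first assertion.

In the Cox–Ingersoll–Ross model, put $c_j=(\alpha_j^2+2s_j^2)^{1/2}$ and $w_j=e^{-c_ju}$. By [14],

$$b_j(u)=-\frac{2(1-w_j)}{(c_j+\alpha_j)+(c_j-\alpha_j)w_j},$$

which is a nonconstant Möbius function of $w_j$. If the $c_j$ are rationally independent, Lemma 6.1 applies with $O=(-\infty,0)^n$.

If they are not, the $w_j$ satisfy a binomial relation. Clearing denominators gives a nonzero real polynomial $P$ with $P(b(u))=0$ for all $u$. Under $\mathbb Q$ the components of $Y$ are independent scaled noncentral chi-square variables. So $Y$ has a positive continuous density $f$ on $(0,\infty)^n$. Take a nonzero $\phi\in C_c^\infty((0,\infty)^n)$ and put $\eta=(P(-\partial)\phi)(Y)/f(Y)$. Then $\eta$ is bounded, and

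$$\mathbb E[\eta e^{z\cdot Y}]=P(z)\int\phi(y)e^{z\cdot y}dy .$$

Hence $\eta$ is nonzero and orthogonal to all bond prices. ∎

**Proof of Theorem 3.4.** Let $\mathcal A_r=\mathcal L-r$ act on complex $L^2(E)$. We use three classical facts.

- $\mathcal A_r$ has compact resolvent and generates an analytic semigroup. Its Riesz projections for a fixed contour are continuous in $r$ and analytic along lines $r+tV$ [20].
- As $\mathcal A_r$ is a first order perturbation of $\frac12\Delta$, its generalized eigenfunctions span a dense subspace (Keldysh's theorem, [17, Chapter V]).
- Generalized eigenfunctions of $\mathcal A_r$ and of its transpose are smooth, and an eigenfunction cannot vanish on a nonempty open set [5].

Call an eigenvalue *good* if it is algebraically simple and its Riesz projection $\Pi$ satisfies $\Pi1\ne0$.

*Step 1: if all eigenvalues are good, the bonds span.* Let $\eta\in L^2(E)$ be orthogonal to $e^{u\mathcal A_r}1$ for $u\in I$. By analyticity this holds for all $u>0$. Taking Laplace transforms, $\eta$ is orthogonal to $(\zeta-\mathcal A_r)^{-1}1$ for large $\zeta$, and hence on the whole resolvent set, which is connected. So $\eta$ is orthogonal to each $\Pi1$, and thus to all generalized eigenfunctions. Therefore $\eta=0$. The law of $Y_T$ under $\mathbb Q$ has a bounded density, so the bonds span a dense subspace of $L^2(\sigma(Y_T))$.

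The set of $r$ for which all eigenvalues in $\{|\lambda|\le\varrho\}$ are good is open. By Baire's theorem, it suffices to show that it meets every nonempty open set $\mathcal V$.

*Step 2: simplicity.* Shrink $\mathcal V$ so that some circle $|\lambda|=\varrho'>\varrho$ avoids all the spectra and encloses a constant total multiplicity. Pass to a small neighborhood of a point where the number of distinct enclosed eigenvalues is maximal. Then no enclosed eigenvalue splits on $\mathcal V$. Each is a continuous function $\lambda(r)$ whose projection $\Pi$ has constant rank. Both $\lambda=\operatorname{tr}(\mathcal A_r\Pi)/\operatorname{rank}\Pi$ and the nilpotent part $D=(\mathcal A_r-\lambda)\Pi$ are analytic along lines.

Let $s\ge1$ be minimal with $D^s=0$ throughout $\mathcal V$. Choose $r\in\mathcal V$ with $D^{s-1}\Pi\ne0$, and let $\varphi$ be an eigenfunction for $\lambda(r)$. Use the subscript $t$ for objects attached to $r+tV$. Then

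$$0=D_t^{s-1}\Pi_t(\mathcal A_t-\lambda_t)\varphi=-D_t^{s-1}\Pi_t(tV+\lambda_t-\lambda)\varphi .$$

Divide by $t$ and let $t\to0$. This shows that $D^{s-1}\Pi(V\varphi)$ is a multiple of $D^{s-1}\varphi$ for every smooth real $V$.

Take a continuous linear functional that annihilates $D^{s-1}\varphi$. Its composition with $D^{s-1}\Pi$ is integration against a smooth function $\psi$, and we have just shown that $\psi\varphi=0$. Since $\varphi\neq0$ on a dense set, $\psi=0$. So the nonzero range of $D^{s-1}\Pi$ is spanned by $D^{s-1}\varphi$. As $D\varphi=0$, this forces $s=1$ and $\operatorname{rank}\Pi=1$.

*Step 3: $\Pi1$ cannot vanish on an open subset of $\mathcal V$.* Suppose it does, and take $r$ in that subset. Then $1=(\mathcal A_r-\lambda)f$ for a smooth $f$ with $\Pi f=0$. For small $t$,

$$0=\Pi_t1=\Pi_t(tV+\lambda_t-\lambda)f .$$

Dividing by $t$ and letting $t\to0$ gives $\Pi(Vf)=0$ for all $V$. So the product of $f$ with an eigenfunction of the transpose is zero. Hence $f=0$, which is absurd.

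Only finitely many eigenvalues are enclosed, so all of them are good at some point of $\mathcal V$. ∎

We turn to Section 4, and use the following form of the two-constants theorem.

**Lemma 6.2.** *Let $f$ be holomorphic on $|t|\le\varrho$. Suppose that $|f|\le Se^m$ there, with $m\ge0$, and that $|f|\le S$ on the real diameter. Then $|f(t)|\le Se^{2m|t|/\varrho}$.*

**Proof.** In each half-disc, the harmonic measure of the arc at $t$ is

$$\frac2\pi\arctan\frac{2\varrho|\operatorname{Im}t|}{\varrho^2-|t|^2}\le\frac4\pi\arctan\frac{|t|}{\varrho}\le\frac{2|t|}\varrho .$$

Apply the maximum principle to $\log|f|$. ∎

**Proof of Proposition 4.1.** Let $\mathbf 1=(1,\dots,1)$ and

$$G(w)=F_\eta(M(w-\mathbf 1))=\sum a_\beta w^\beta .$$

By (4.1) and Cauchy's estimate, $|a_\beta|\le K^{1+|\beta|}|\beta|^{-|\beta|/2}$. So for each fixed $\varrho\ge1$ and all large $N$,

$$\sum_{|\beta|>N}|a_\beta|\varrho^{|\beta|}\le N^{-N/3}.\tag{6.1}$$

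The entire function $\Phi(\zeta)=\sum a_\beta e^{-\lambda_\beta\zeta}$ is bounded by $K$ on $\operatorname{Re}\zeta\ge0$ and by $e^{-A}$ on $I$. By Lemma 6.2, $|\Phi|\le Ke^{-A/2}$ on a fixed disc about the midpoint $u_*$ of $I$.

Apply the three circles theorem in the variable $\omega=(\zeta-u_*)/(\zeta+u_*)$. At $\zeta=u_*+iy$ we have $|\omega|^{-2}=1+4u_*^2/y^2$. Hence

$$|\Phi(u_*+iy)|\le K\exp\Big(-\frac A{K(1+y^2)}\Big),\qquad y\in\mathbb R .\tag{6.2}$$

By (D), the frequencies $\lambda_\beta$ with $|\beta|\le N$ are separated by at least $g=N^{1-n-\varepsilon}$ for large $N$. For $g$-separated real frequencies, the inequality of Montgomery and Vaughan [21] gives

$$\sum|b_\beta|^2\le2\sup_{|y|\le2\pi/g}\Big|\sum b_\beta e^{-i\lambda_\beta y}\Big|^2 .$$

Take $b_\beta=a_\beta e^{-\lambda_\beta u_*}$ for $|\beta|\le N$. Since $Ag^2\ge N^{1+\varepsilon}$, estimates (6.1) and (6.2) bound the trigonometric sum by

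$$Ke^{-N^{1+\varepsilon}/K}+N^{-N/3}\le2N^{-N/3}.$$

Thus $|a_\beta|\le K^NN^{-N/3}$ for $|\beta|\le N$. Together with (6.1), this gives $|G|\le N^{-N/4}$ on any fixed polydisc, for large $N$. ∎

For Proposition 4.2 we show that the frequencies $\lambda_\beta$ become very dense. The Laplace transform of a portfolio with limited gross position then cannot single out one of them.

**Lemma 6.3.** *Assume (D), let $n\ge2$, and let $\varepsilon>0$. For large $N$, every interval of length $N^{1-n+\varepsilon}$ in $[N,\infty)$ contains some $\lambda_\beta$ with $\beta\in\mathbb N_0^n$.*

**Proof.** This is a standard transference argument. Let $\delta>0$ be small, define $J$ by $J^{1+2\delta}=N$, and put

$$\mathcal C=\{x\in\mathbb R^n:\ |x|\le J,\ |c\cdot x|\le J^{1-n-\delta}\}.$$

For large $N$, condition (D) shows that $\mathcal C$ contains no nonzero integer point. So its successive minima are all at least $1$. By Minkowski's second theorem [12], their product is at most $2^n/\operatorname{vol}\mathcal C\le KJ^\delta$. Hence $KJ^\delta\mathcal C$ contains $n$ linearly independent integer vectors.

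Rounding coordinates in this basis, we find for each $x\in\mathbb R^n$ an integer point $\beta\in x+KJ^\delta\mathcal C$. Given $\lambda\ge N$, take $x=\lambda\mathbf 1/\sum c_j$. Then $|\beta-x|\le KJ^{1+\delta}=o(N)$, so $\beta\in\mathbb N_0^n$. Moreover,

$$|\lambda_\beta-\lambda|\le KJ^{1-n}=o(N^{1-n+\varepsilon})$$

if $\delta$ is small enough. ∎

**Lemma 6.4.** *Let $1\le N\le A\le\Lambda$. Let $H$ be entire, with $|H|\le e^\Lambda$ on $\operatorname{Re}\zeta\ge-A$. Suppose that $S=\sup_{\lambda\ge2N}|H(\lambda)|\ge e^{-\Lambda}$. Then $|H|\ge S/4$ on some interval in $[N,\infty)$ of length $\sqrt{NA}/(400\Lambda)$.*

**Proof.** Choose $\lambda_0\ge2N$ with $|H(\lambda_0)|\ge S/2$. On the disc $|t|\le\sqrt A$, the function $H(\lambda_0+t^2)$ is bounded by $Se^{2\Lambda}$. For real $t$ it is bounded by $S$. Lemma 6.2 therefore gives

$$|H(\zeta)|\le Se^m\quad\text{for }|\zeta-\lambda_0|\le N,\qquad\text{where }m=4\Lambda\sqrt{N/A}\ge4 .$$

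Put

$$f(\zeta)=H(\zeta)\exp\big(-16m(\zeta-\lambda_0)^2/N^2\big).$$

Let $\lambda_1$ maximize $|f|$ on $[\lambda_0-N,\lambda_0+N]$, and let $S_1\ge S/2$ be the maximum. At points of this interval with $|\lambda-\lambda_0|\ge N/2$ we have $|f|\le Se^{-3m}<S/2$. Hence $|\lambda_1-\lambda_0|<N/2$.

On the disc $|\zeta-\lambda_1|\le N/2$ we have $|f|\le Se^{5m}\le S_1e^{6m}$. A second application of Lemma 6.2 gives $|f(\lambda_1+t)|\le eS_1$ for $|t|\le N/(24m)$. On that smaller disc, the Schwarz lemma yields

$$|f(\lambda_1+t)-f(\lambda_1)|\le96\,mS_1|t|/N .$$

So for real $|t|\le N/(200m)$ we have $|H(\lambda_1+t)|\ge|f(\lambda_1+t)|\ge S_1/2\ge S/4$. This interval has the stated length. ∎

**Proof of Proposition 4.2.** If $n=1$, take

$$F(z)=\frac{(1+z/M)^m}{m!},\qquad z_*=R\operatorname{sgn}M,\qquad m=\Big\lceil \frac{A}{\log(1+R/|M|)}\Big\rceil .$$

Then $|F(z)|\le e^{|1+z/M|}$, $|F(k_u)|\le1/m!$ and $F(z_*)\ge e^A/m!$. The three estimates follow.

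Now let $n\ge2$, let $A$ be large, and put

$$N=A^{\gamma+\varepsilon},\qquad\delta_0=e^{-N\log^2A}\ge e^{-A},\qquad\alpha=(\lceil2N/c_1\rceil,0,\dots,0).$$

Write $\hat\nu(\zeta)=\int_Ie^{-\zeta u}\nu(du)$.

*Step 1.* We claim that no $\nu$ with $\|\nu\|\le e^{2A}$ satisfies

$$|\hat\nu(\lambda_\beta)-1_{\{\beta=\alpha\}}|\le\delta_0\,|\beta|!\qquad\text{for all }\beta\in\mathbb N_0^n.\tag{6.3}$$

Suppose that one does. Let $\tau=2\log A/\min_jc_j$ and $H(\zeta)=e^{-\tau\zeta}\hat\nu(\zeta)$. Then $|H|\le e^\Lambda$ on $\operatorname{Re}\zeta\ge-A$, where

$$\Lambda=(2+\tau+\max I)A\le KA\log A .$$

For $\beta\ne\alpha$ we have $|H(\lambda_\beta)|\le\delta_0$. If $\lambda_\beta\le A$, this follows from (6.3) and $|\beta|!\le|\beta|^{|\beta|}\le e^{\tau\lambda_\beta}$. If $\lambda_\beta>A$, it follows from $|H(\lambda_\beta)|\le e^{(2-\tau)A}\le e^{-A}$.

On the other hand, $\delta_0|\alpha|!\le1/2$ and $2N\le\lambda_\alpha\le2N+c_1$. Hence

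$$|H(\lambda_\alpha)|\ge\tfrac12e^{-\tau(2N+c_1)}>4\delta_0\ge e^{-\Lambda}.$$

By Lemma 6.4, $|H|>\delta_0$ on an interval in $[N,\infty)$ of length at least

$$\frac{\sqrt{N/A}}{K\log A}=\frac{N^{1-n}A^{(2n-1)\varepsilon/2}}{K\log A}\ge3N^{1-n+\varepsilon}.$$

By Lemma 6.3, this interval contains two distinct frequencies. One of them is a $\lambda_\beta$ with $\beta\ne\alpha$. This contradiction proves the claim.

*Step 2.* We work in the space of real null sequences indexed by $\beta$, with the supremum norm. By Step 1, the sequence $(1_{\{\beta=\alpha\}}/|\beta|!)$ has distance at least $\delta_0$ from the convex set

$$\big\{(\hat\nu(\lambda_\beta)/|\beta|!)_\beta:\ \|\nu\|\le e^{2A}\big\}.$$

The Hahn–Banach theorem gives real numbers $a_\beta$ with

$$\sum|a_\beta|\,|\beta|!\le1,\qquad a_\alpha\ge\delta_0+e^{2A}\sup_{u\in I}\Big|\sum a_\beta e^{-\lambda_\beta u}\Big| .$$

Put $G(w)=\sum a_\beta w^\beta$ and $F(z)=G(\mathbf 1+M^{-1}z)$. Then $|G(w)|\le e^{|w|}$, so $|F(z)|\le Ke^{K|z|}$. Since $a_\alpha\le1$, we have $\sup_I|F(k_u)|\le e^{-2A}$. Since $a_\alpha\ge\delta_0$, Cauchy's estimate gives $\sup_C|F|\ge\delta_0$, where $C$ is the fixed compact set corresponding to the unit polydisc in $w$.

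Let $z_*$ maximize $|F|$ on the real ball of radius $R$. This ball contains a fixed real cube. Applying the two-constants theorem in each variable in turn gives $\sup_C|F|\le K|F(z_*)|^\vartheta$, with $\vartheta>0$ independent of $A$. Therefore

$$|F(z_*)|\ge e^{-KN\log^2A}\ge e^{-A^{\gamma+2\varepsilon}}\ge e^{-A}.$$

Together with $\sup_I|F(k_u)|\le e^{-2A}$, this gives the two remaining estimates. ∎
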